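# The Worst-Case Time of Exact Softmax Policy Gradient in Submodular Task Allocation Is Triply Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long softmax policy gradient can take to coordinate a team with a monotone submodular utility. The known 1/2-approximation guarantee for SubMAPG concerns a surrogate that updates action probabilities directly. We analyze the logit update itself, for tabular policies, exact gradients, a fixed stage utility in $[0,1]$, and step sizes at most one. With $n$ agent–action pairs, uniform initialization and step size $\eta$, we prove that $K$ iterations attain half of the optimum up to an error $n(\eta K)^{-1/E_n}$. Here $E_n$ is doubly exponential in a polynomial of $n$ and independent of the utility. Triply exponential time therefore suffices, and we prove that it is also necessary. For every $\epsilon>0$ and all large $N$, there is a weighted coverage problem with $N$ agents, polynomially many actions and exponentially many tasks whose optimum is at least $1-\epsilon$, but on which the learned policy earns at most $\epsilon$ for $\exp\exp\exp(N/3)$ iterations. The upper bound extends to finding approximate equilibria of discounted Markov potential games with positive state visitation.

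## 1 Introduction

In coverage, sensing and tracking, the contributions of different agents overlap, so team utilities are submodular. Liu et al. (2026a) introduced SubMAPG to learn decentralized policies for such tasks. It trains softmax policies with difference rewards, which estimate the gradient of the Partition Multilinear Extension (PME) of the utility.

Their guarantees apply to a surrogate, SubMAPG-$x$, which runs projected gradient ascent on action probabilities and approaches half of the optimum in polynomial time. For the softmax update, they show that a step improves the utility to first order. They leave its discrepancy with the surrogate uncharacterized. This raises the question:

*Does the softmax update inherit the approximation guarantee of its surrogate, and after how many iterations?*

There are obstacles in both directions. The softmax gradient is small near every deterministic policy, however poor, so an upper bound cannot follow from small gradients alone. A lower bound, on the other hand, cannot hide the good actions. By submodularity, whenever the team earns much less than half of the optimum, the actions of one fixed optimal allocation have a large total advantage. The learners must ignore this signal throughout the run.

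We overcome both obstacles for exact gradients and tabular policies. Our contributions are:

1. We prove a rate that holds uniformly over all stage utilities in $[0,1]$ (Theorem 1). It gives the softmax update a stagewise 1/2-approximation guarantee (Corollary 1). To our knowledge, it also gives the first iteration bound for unregularized softmax gradient play in Markov potential games with no trajectory-dependent constant and no assumption on stationary points (Corollary 2).

2. We construct static coverage problems on which the update, started from the uniform policy, stays below any prescribed fraction of the optimum for triply exponential time (Theorem 2).

3. The bounds match up to the polynomial at the top of the tower (Corollary 3). The surrogate thus predicts the eventual guarantee of the softmax update, but misses its worst-case running time by three exponentials.

**Related work.** *Submodular coordination.* Equilibria under marginal-contribution rewards attain half of the optimum (Vetta, 2002), and so does no-regret play on average (Blum et al., 2008). Polynomial-time guarantees are known for sequential greedy policy optimization (Chen et al., 2026). Liu et al. (2026b) avoid the mismatch above by replacing softmax policy gradient with a KL-mirror update. Theorem 2 shows that some change of the update is necessary for a polynomial bound.

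*Softmax policy gradient.* For one agent, convergence holds asymptotically (Agarwal et al., 2021), at a rate with a trajectory-dependent constant (Mei et al., 2020a). Plateaus near deterministic policies are well documented (Mei et al., 2020b), and Li et al. (2023) prove a lower bound $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ for discounted MDPs. For Markov potential games, Chen et al. (2022) assume that the iterates converge. Zhang et al. (2022) assume isolated stationary policies and obtain a rate that again depends on the trajectory.

*Slow learning in potential games.* Anagnostides et al. (2026) prove exponential lower bounds for follow-the-regularized-leader. They also prove a doubly exponential bound for fictitious play, at exponentially small accuracy, by rewarding progress along a long hypercube path. Our clock uses this idea. Their bounds concern equilibrium gaps, whereas ours concerns a constant fraction of the optimum.

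*Semialgebraic gradient dynamics.* We compare trajectories with curves of minimal gradient, following Kurdyka et al. (2000) and D'Acunto and Kurdyka (2006). We also track an analogue of the normalized margin of Lyu and Li (2020) and Ji and Telgarsky (2020). Their margin arguments use homogeneity, which we replace by a quantitative estimate (Lemma 5).

## 2 Problem Formulation: Stagewise Softmax Policy Learning

**Agents and utilities.** Agent $i\in[N]$ has a finite action set $\mathcal A_i$. Let $\Omega$ be the set of agent–action pairs, and let $n=|\Omega|\ge2$. A joint action contains one pair for each agent. The utility $F:2^\Omega\to[0,1]$ is normalized, monotone and submodular, and $\mathrm{OPT}$ is its maximum over joint actions. We write $F(e\mid A)=F(A\cup\{e\})-F(A)$.

**Policies.** Given logits $\theta\in\mathbb R^n$, the agents sample independently with probabilities
$$x_{i,a}=e^{\theta_{i,a}}/Z_i,\qquad Z_i=\sum_b e^{\theta_{i,b}}.$$
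The objective $J(\theta)=\mathbb E F(A)$ is the PME evaluated at $x$. Define the expected difference reward and the advantage by
$$g_{i,a}=\mathbb E F\big((i,a)\mid A^{-i}\big),\qquad \alpha_{i,a}=g_{i,a}-\sum_b x_{i,b}g_{i,b},$$
and put $\operatorname{gap}(\theta)=\max_{i,a}\alpha_{i,a}$.

**Update.** The stagewise SubMAPG estimator has mean $\nabla J$ (Liu et al., 2026a, Lemma 4). We study the corresponding exact update
$$\theta_{k+1}=\theta_k+\eta_k\nabla J(\theta_k),\qquad \partial_{i,a}J=x_{i,a}\alpha_{i,a}.\tag{1}$$
The step sizes satisfy $0<\eta_k\le1$ and $\sum_k\eta_k=\infty$. The elapsed time is $\tau_K=\sum_{k<K}\eta_k$. Norms are Euclidean unless marked otherwise.

**Problem 1.** Determine the worst-case time that (1), started at $\theta_0=0$, needs to reach $J\ge\frac12\mathrm{OPT}-\epsilon$.

## 3 Geometry of Softmax Objectives

This section collects the estimates behind the upper bound. Proofs are in Appendix A.

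### 3.1 Definition and Key Properties

We call the coordinates that share one softmax a *block*, and put $V_\theta(v)=\sum_i\operatorname{Var}_{a\sim x_i}(v_{i,a})$.

**Definition 1 (Admissible Objective).** A function $J:\mathbb R^n\to[0,1]$ is *admissible* if the following hold.

- **(A1)** $J$ is a ratio of real polynomials of degree at most $n$ in $z=e^\theta$, with positive denominator.
- **(A2)** $\partial_{i,a}J=x_{i,a}\alpha_{i,a}$, where $|\alpha_{i,a}|\le1$ and $\sum_a x_{i,a}\alpha_{i,a}=0$.
- **(A3)** $|v^\top\nabla^2J(\theta)v|\le V_\theta(v)$ for all $\theta$ and $v$.

The gap is defined from these $\alpha_{i,a}$ as before.

**Lemma 1 (Properties of the PME).** *The objective of Section 2 is admissible, and $\mathrm{OPT}\le2J(\theta)+N\operatorname{gap}(\theta)$.*

For the rest of this section, $J$ is any admissible objective. By (A2), it is invariant under adding a constant to a block, and (1) preserves block sums. We call $\theta$ *centered* if all block sums vanish. Write $r=\|\theta\|$ and, when $\nabla J\ne0$, $u=\nabla J/\|\nabla J\|$.

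**Lemma 2 (Ascent and Radial Motion).** *Let $\Delta=\eta\nabla J(\theta)\ne0$ with $0<\eta\le1$, and let $\Delta J=J(\theta+\Delta)-J(\theta)$. Then*
$$\|\Delta\|\le1,\qquad \Delta J\ge\tfrac34\|\nabla J\|\,\|\Delta\|.\tag{2}$$
*If $\|u-\theta/r\|\ge\sigma>0$ and $r\ge16n/\sigma^2$, then*
$$\|\theta+\Delta\|-r\le\Big(1-\frac{\sigma^2}{8}\Big)\frac{\Delta J}{\|\nabla J\|}.\tag{3}$$

The next lemma shows that a neglected profitable action prevents a small gradient from pointing radially outward.

**Lemma 3 (Misalignment).** *Let $0<\epsilon\le1$ and $0<\sigma\le1/n$. Suppose that $\theta$ is centered, $\operatorname{gap}(\theta)>\epsilon$, $\sigma r\ge\log\frac1{\sigma\epsilon}$, and $\|\nabla J\|\le e^{-4n\sigma r}$. Then $\|u-\theta/r\|\ge\sigma$.*

### 3.2 Estimates Uniform in the Utility

Fix a compact box $\mathcal B\subset\mathbb R^n$. The numerical bounds below depend on neither $\mathcal B$ nor $J$.

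**Lemma 4 (Gradient Lower Bound).** *There are an integer $D=n^{O(n^2)}$ and a set $\Sigma\supseteq\{0,1\}$ of at most $D$ reals such that $\|\nabla J(\theta)\|\ge\operatorname{dist}(J(\theta),\Sigma)/D$ on $\mathcal B$.*

Now fix $c\in[0,1]$ and an integer $L\ge n$. On $\{J<c\}$, put $\varphi=-\log(c-J)$. A point $\theta\in\mathcal B$ with $J(\theta)<c$ is *exceptional* if
$$\varphi\ge1,\qquad\|\theta\|\le L\varphi,\qquad\|\nabla\varphi\|\le L,\qquad\langle\nabla\varphi,\theta\rangle\le(1-1/L)\varphi.$$
If $\varphi$ were homogeneous of degree one, Euler's identity would exclude such points. In general, they occupy few scales.

**Lemma 5 (Approximate Euler Identity).** *The values of $\log\varphi$ at exceptional points are covered by $L^{O(n^3)}$ intervals of length one.*

## 4 A Coverage Problem That Traps Policy Gradient

In our construction, each of $m$ workers can collect a large prize. A guard visits the workers in turn, and collects the prize of the one it visits. During a visit, that worker's good action loses probability. After the guard leaves, the worker's gradient is spent on lowering many spare actions, which slows the recovery of the good action. A clock brings the guard back before the recovery occurs. Proofs are in Appendix B.

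### 4.1 Construction

Fix an integer $m\ge57$. For large $d$, set
$$\kappa=1/m,\qquad q=d^3,\qquad M=2^d,\qquad\nu=1/(2m4^d).$$
There are three kinds of agents.

- Each of $m$ *workers* has a decoy action $a$, a good action $b$, and $q$ spare actions.
- One *guard* has $m$ posts, with $q^2$ identical actions at each post.
- Each of $2d$ *clock agents* has $d^5$ actions labeled 0 and one labeled 1. Their labels form two strings $y,y'\in\{0,1\}^d$.

Let $y^1=0,y^2,\dots,y^M$ be a Gray code, that is, a Hamiltonian path in the hypercube. The pair $(y^j,y^j)$ has *level* $j$, and for $j<M$ so do $(y^{j+1},y^j)$ and $(y^j,y^{j+1})$. For a guard post $i\in[m]$, define the score
$$G(y,y',i)=2-\frac1{2j+\mathbf 1[i\equiv j \bmod m]}\qquad\text{if $(y,y')$ has level $j$},$$
and $G=0$ if the pair has no level. The tasks are as follows.

| Task | Weight | Covered by |
|---|---|---|
| Lure | $40$ | every decoy |
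| Prize $i$ | $1$ | worker $i$'s good action; guard post $i$ |
| Side task $i$ | $\kappa$ | worker $i$'s decoy; guard post $i$ |
| Routine task $i$ | $\kappa$ | worker $i$'s decoy and spare actions |
| Clock task $(y,y',i)$ | $\nu(2-G(y,y',i))$ | every clock or guard action that disagrees with $(y,y',i)$ |

A joint action covers every clock task except the one indexed by its own labels. The clock tasks therefore contribute a constant plus $\nu G$, and their total weight is at most one. Let $F$ be the covered weight divided by $m+43$, so that $F\le1$.

### 4.2 Dynamics from the Uniform Policy

Start (1) at $\theta_0=0$. We work with the unnormalized weights and the time $t=\tau/(m+43)$, whose steps $h$ are at most $1/100$. All times are iterate times, $\Delta$ denotes a one-step increment, and $\int$ denotes the sum over steps with weights $h$.

Asymptotic notation refers to $d\to\infty$ with $m$ fixed, uniformly in time and in the step sizes. A factor $e^{O(d)}$ lies between $e^{-Cd}$ and $e^{Cd}$.

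**Lemma 6 (Clock).** *Whatever the guard's policies are, there are times $0=t_1<t_1'<t_2<t_2'<\dots<t_M$ such that:*

1. *$t_2=e^{O(d)}$ and, for $j\ge2$, $t_{j+1}=e^{O(d)}t_j^2$ and $\log t_j\ge(3/2)^{j-2}$;*
2. *$t_{j+1}-t_j'\le e^{O(d)}$;*
3. *on $[t_j,t_j')$, the expected score of post $i\equiv j$ exceeds that of every other post by at least $1/(24j^2)$.*

For any action, write $w=e^{-\theta}$. A worker's spare actions share one logit, which we index by $c$. Call a worker *trapped* if $x_b\le4x_c$, or equivalently $w_b\ge w_c/4$. Let $t^\dagger$ be the first time at which some worker is not trapped. For a given worker, let $\bar\beta$ be the probability that the guard is away from its post.

**Lemma 7 (Initial Capture).** *Each worker has a time $t^0\le q/3$ such that it is trapped on $[0,t^0]$ and, at $t^0$,*
$$x_a\ge\tfrac12,\qquad q/2\le e^{\theta_a}\le4q,\qquad\tfrac12\le w_b\le10.$$

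**Lemma 8 (Slow Recovery).** *For a worker, put $\Psi=w_b+(2m-1)w_c$ and $\bar Y(t)=Cq^3(1+\int_0^t\bar\beta)$, where $C$ is a large constant depending only on $m$. On $[t^0,t^\dagger]$, $\Psi$ is nondecreasing and*
$$1\le w_c^q\le\bar Y(t),\qquad\Psi^2\ge\frac{\kappa(t-t^0)}{2\bar Y(t)}.$$
*Moreover, $1-x_a=O(q/\sqrt t)$ for $q\le t<t^\dagger$.*

Let $j_0$ be the first index with $\log t_{j_0}\ge d^2$. Lemma 6 gives $j_0=O(\log d)$ and $\log t_{j_0}\le3d^2$. For $j\ge j_0$, we have $e^{O(d)}=t_j^{o(1)}$ and $t_{j+1}=t_j^{2+o(1)}$.

**Lemma 9 (Prompt Visits).** *If $j_0+m\le j<M$ and $t_{j+1}\le t^\dagger$, then worker $i\equiv j$ satisfies $\int_0^{t_{j+1}}\bar\beta\le t_j^{1+o(1)}$.*

## 5 Main Results: Performance Guarantees and Limits

Proofs are in Appendix C.

### 5.1 A Uniform Guarantee in Parameter Space

**Theorem 1 (Uniform Rate).** *There is $E_n=\exp(n^{O(n^5)})$, depending only on $n$, such that the iterates (1) of every admissible objective satisfy*
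$$\min_{k<K}\operatorname{gap}(\theta_k)\le2e^{\|\theta_0\|}\,\tau_K^{-1/E_n}\qquad(K\ge1).$$

**Corollary 1 (Stagewise Approximation).** *For every normalized monotone submodular $F:2^\Omega\to[0,1]$, the iterates (1) started at $\theta_0=0$ satisfy*
$$J(\theta_K)\ge\tfrac12\mathrm{OPT}-N\tau_K^{-1/E_n}.$$

Theorem 1 also covers sequential problems. A *Markov potential game* is a finite discounted stochastic game in which any unilateral change of policy changes that agent's return by the change in $\Phi=\mathbb E\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$, for some fixed $\phi$.

**Corollary 2 (Markov Potential Games).** *Suppose that $0\le\phi\le1$ and that every policy gives every state normalized discounted visitation at least $\mu>0$. Let $n=|\mathcal S|\sum_i|\mathcal A_i|$. Run exact tabular softmax gradient play from the uniform policy with step size $\eta(1-\gamma)^2$, where $0<\eta\le1$. Then at one of the first $K$ iterates, no agent can improve its return by more than*
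$$\frac{2(\eta K)^{-1/E_n}}{\mu(1-\gamma)^2}.$$

### 5.2 A Matching Lower Bound

**Theorem 2 (Triply Exponential Plateau).** *Fix $\epsilon\in(0,1)$. For every sufficiently large $N$, there is a weighted coverage utility $F\le1$ with $N$ agents, $O_\epsilon(N^6)$ agent–action pairs, $2^{O(N)}$ tasks, and $\mathrm{OPT}\ge1-\epsilon$, with the following property. For all step sizes in $(0,1]$, the iterates (1) started at $\theta_0=0$ satisfy*
$$J(\theta_k)\le\epsilon\qquad\text{whenever }\tau_k\le\exp\exp\exp(N/3).$$

The utility never changes, so the optimal marginals have path length zero. For $\epsilon<1/3$, the 1/2-regret of (1) nevertheless grows linearly over this whole horizon. On the same instance, SubMAPG-$x$ has 1/2-regret at most $\mathrm{poly}(N)\sqrt T$ (Liu et al., 2026a, Theorem 2).

**Corollary 3 (Worst-Case Time).** *Fix $\epsilon\in(0,1/2)$, and take $\eta_k=1$ and $\theta_0=0$. Let $T^*(n)$ be the worst-case number of iterations that (1) needs to reach $\frac12\mathrm{OPT}-\epsilon$, over the utilities of Section 2 with at most $n$ pairs. Then*
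$$\Omega_\epsilon(n^{1/6})\le\log\log\log T^*(n)\le O_\epsilon(n^5\log n).$$

**Remark 1 (Scope).** Tabular softmax is the masked-softmax architecture of SubMAPG with fixed one-hot agent embeddings. Theorem 2 therefore limits any guarantee for exact gradient ascent that is uniform over architectures. It does not cover sampled gradients, entropy bonuses or adaptive optimizers, and its instance uses duplicated actions and exact ties.

## 6 Conclusion

Exact tabular softmax policy gradient approaches half of the optimum on every monotone submodular stage problem, at a rate independent of the utility. Its worst-case time is triply exponential, even for static coverage and even to reach a small constant fraction of the optimum. Natural next questions are whether sampling noise shortens the plateau, and whether it can last as long with polynomially many tasks.

## Appendix A. Proofs for Section 3

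### A.1 Proof of Lemma 1

We have $J=\sum_A F(A)\prod_{e\in A}z_e\big/\prod_iZ_i$, where the sum is over joint actions. This gives (A1), and differentiation gives (A2).

For a direction $v$, put $S=\sum_i(v_{i,a_i}-\mathbb Ev_{i,a_i})$. Then $\mathbb ES^2=V_\theta(v)$, and differentiating the likelihood twice gives
$$v^\top\nabla^2Jv=\mathbb E\big[F(A)(S^2-V_\theta(v))\big].$$
Since $0\le F\le1$, (A3) follows.

Let $\{o_i\}$ be an optimal joint action, and let $A=\{e_i\}$. Monotonicity and submodularity give the standard inequalities
$$\mathrm{OPT}-F(A)\le\sum_iF(o_i\mid A^{-i}),\qquad\sum_iF(e_i\mid A^{-i})\le F(A).$$
Taking expectations yields $\mathrm{OPT}-2J\le\sum_i\alpha_{o_i}\le N\operatorname{gap}$. ∎

### A.2 Proof of Lemma 2

A variance is at most a quarter of the squared range, so $V_\theta(v)\le\|v\|^2/2$. Taylor's formula gives $1\ge J(\theta+2\nabla J)-J(\theta)\ge\|\nabla J\|^2$, and hence $\|\Delta\|\le1$. It also gives
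$$\Delta J\ge\|\nabla J\|\,\|\Delta\|\Big(1-\tfrac12\max_{\theta'}V_{\theta'}(u)\Big),$$
where $\theta'$ ranges over the step. This proves (2).

For (3), note that $V_{\theta'}(\theta')\le\sum_{i,a}x'_{i,a}\log^2x'_{i,a}\le n$. Since $\sqrt{V_{\theta'}}$ is a seminorm and $\|\theta-\theta'\|\le1$, we get $\sqrt{V_{\theta'}(\theta)}\le2\sqrt n$.

Let $\vartheta$ be the angle between $u$ and $\theta$, and let $\chi=1-\cos\vartheta\ge\sigma^2/2$. Splitting $u$ into orthogonal and radial parts gives
$$\sqrt{V_{\theta'}(u)}\le\min\Big\{\frac1{\sqrt2},\ \frac{\sin\vartheta}{\sqrt2}+\frac{2\sqrt n}r\Big\}.$$
Thus $V_{\theta'}(u)\le\frac12\sin^2\vartheta+2\sqrt{2n}/r\le\chi+2n/r$. With $f=1-\chi/2-n/r\le1$, this gives $f\|\Delta\|\le\Delta J/\|\nabla J\|$. Finally,
$$\frac{\|\theta+\Delta\|-r}{\|\Delta\|}\le1-\chi+\frac1{2r}\le f-\frac\chi2+\frac{2n}r\le f-\frac{\sigma^2}8\le\Big(1-\frac{\sigma^2}8\Big)f.\qquad∎$$

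### A.3 Proof of Lemma 3

Choose an action $a$ with $\alpha_a>\epsilon$, and let $b$ have the smallest logit in the same block. Centering implies that every logit in this block is at most $-(n-1)\theta_b$. Hence
$$e^{n\theta_b}/n\le x_b\le x_a\le\|\nabla J\|/\epsilon\le e^{-4n\sigma r}/\epsilon.$$
Since $\log(n/\epsilon)\le\sigma r$, we obtain $\theta_b\le-2\sigma r$.

Suppose that $\|u-\theta/r\|<\sigma$. Then $u_b<-\sigma$, so
$$x_b\ge|\partial_bJ|>\sigma\|\nabla J\|\ge\sigma\epsilon x_a.$$
It follows that $\theta_a<\theta_b+\log\frac1{\sigma\epsilon}\le-\sigma r$, and therefore $u_a<0$. This contradicts $\alpha_a>0$. ∎

### A.4 An Auxiliary Selection Lemma

We use two published results.

*Quantifier elimination* (Basu et al., 2006, Theorem 14.16). Consider a formula with two free variables, two quantified blocks of $n$ variables, and at most $s\ge2$ real polynomials of degree at most $s$. It is equivalent to a quantifier-free formula with $s^{O(n^2)}$ polynomials of degree $s^{O(n^2)}$. These bounds do not depend on the coefficients.

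*Bloch's theorem* (Conway, 1978, Chapter XII). If $f$ is holomorphic on the disc of radius $\rho$ about $y_0$, then its image contains a disc of radius $\rho|f'(y_0)|/72$.

**Lemma 10 (Selection).** *Let $S\subseteq\mathbb R\times\mathbb R^n$ have compact fibers $S_y$. Suppose that, in the coordinates $(y,z=e^\theta)$, it is defined by at most $s$ polynomial conditions of degree at most $s$, where $s\ge n\ge2$. Then there are $D=s^{O(n^2)}$ and a nonempty set $\Sigma$ of at most $D$ reals with the following property. On each component of $\mathbb R\setminus\Sigma$, either all fibers are empty, or the lexicographically least point $\theta(y)$ of $S_y$ exists, is smooth, and satisfies*
$$\|\theta'(y)\|\le D/\operatorname{dist}(y,\Sigma).$$

*Proof.* Fix a coordinate $j$. The graph $\{(y,w):w=z_j(y)\}$ has a description of the form "there is $z$ in the fiber, with $z_j=w$, that precedes every $z'$ in the fiber". Eliminate the quantifiers.

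Let $\Pi(y,w)$ be the squarefree part of the product of $w$ and all resulting nonzero polynomials. Its degree is $s^{O(n^2)}$. Its leading coefficient and discriminant with respect to $w$ are nonzero polynomials in $y$. Let $\Sigma$ consist of $0$ and the real parts of their complex roots, over all $j$.

Over a component $I$ of $\mathbb R\setminus\Sigma$, the real roots of $\Pi(y,\cdot)$ form disjoint analytic graphs. Every factor of $\Pi$ has constant sign on each graph and on each band that the graphs cut out. Consequently, the graph of $z_j$ over $I$ is either empty or one of these graphs.

In the latter case, take $y_0\in I$ and $\rho=\operatorname{dist}(y_0,\Sigma)$. On the complex disc of radius $\rho$ about $y_0$, the roots of $\Pi$ are holomorphic functions that never meet. One of them is identically zero, so the extension of $z_j$ has no zeros. If this extension is nonconstant, it avoids the values of all constant roots, and so takes each value at most $\deg\Pi$ times.

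The image of $\log z_j$ therefore contains no disc of radius greater than $\pi\deg\Pi$, because such a disc has $\deg\Pi+1$ points with the same exponential. Bloch's theorem gives $|\theta_j'(y_0)|\le72\pi\deg\Pi/\rho$. ∎

### A.5 Proof of Lemma 4

Apply Lemma 10 in dimension $n+1$ to the fibers
$$\big\{\big(\log(1+\|\nabla J(\theta)\|^2),\,\theta\big):\theta\in\mathcal B,\ J(\theta)=y\big\}.$$
By (A1), we can take $s=O(n)$. The selected point $\theta(y)$ minimizes $\|\nabla J\|$ on its level set in $\mathcal B$. For any $\theta\in\mathcal B$ with $J(\theta)=y\notin\Sigma$, differentiating $J(\theta(y))=y$ gives
$$1=\langle\nabla J(\theta(y)),\theta'(y)\rangle\le\|\nabla J(\theta)\|\,D/\operatorname{dist}(y,\Sigma).$$
Add $0$ and $1$ to $\Sigma$, and enlarge $D$ accordingly. ∎

### A.6 Proof of Lemma 5

The inner product $\langle\nabla\varphi,\theta\rangle$ involves logarithms of $z$, so we first cover the exceptional points by semialgebraic sets.

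Put $Q=4nL^2$. For $v\in\mathbb Z^n$ with $\|v\|_\infty\le QL$, let $S_v$ consist of the points of $\mathcal B\cap\{J<c\}$ with
$$\varphi\ge1,\quad\|\theta\|_\infty\le L\varphi,\quad\|Q\nabla\varphi-v\|_\infty\le1,\quad\langle v,\theta\rangle\le(Q-3nL)\varphi.$$
The middle two conditions imply $|\langle Q\nabla\varphi-v,\theta\rangle|\le nL\varphi$. Hence every exceptional point lies in some $S_v$, and on every $S_v$,
$$\langle\nabla\varphi,\theta\rangle\le\big(1-\tfrac1{2L}\big)\varphi.\tag{4}$$

Intersect $S_v$ with $\{\|\nabla\varphi-p\|\le\xi\}$, and fiber this set over $y=J(\theta)$. The fibers are compact. Since $e^{-\varphi}=c-y$, the conditions that are linear in $(\theta,\varphi)$ become polynomial in $(y,z)$ after exponentiation. In total there are $O(n)$ polynomial conditions of degree $L^{O(1)}$.

Lemma 10 applies with a constant $D'=L^{O(n^2)}$. This constant is independent of $p$ and $\xi$, which enter only as coefficients. We may therefore choose
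$$\xi=\frac1{4L(2D'+nL)}$$
and let $p$ range over a $\xi$-net of the ball of radius $L$. This gives $L^{O(n^3)}$ sets that cover the exceptional points.

Fix one of these sets, with its finite set $\Sigma'$. From the $\varphi$-axis $[1,\infty)$, remove the open interval of radius one about $-\log(c-y')$ for each $y'\in\Sigma'$ below $c$. Each removed piece has logarithmic length at most $\log3$.

At most $D'+1$ intervals remain, and on them $\operatorname{dist}(y,\Sigma')\ge(c-y)/2$. On each one, either the fibers are empty or the selected curve satisfies $\|d\theta/d\varphi\|\le2D'$. In the latter case, take values $\varphi_1\le\varphi_2$ in the interval, with selected points $\theta^1,\theta^2$. By (4) and $\|\theta\|\le nL\varphi$,
$$\begin{aligned}\varphi_2-\varphi_1=\int\langle\nabla\varphi,d\theta\rangle&\le\langle p,\theta^2-\theta^1\rangle+2D'\xi\varphi_2\\&\le\big(1-\tfrac1{2L}+(nL+2D')\xi\big)\varphi_2+nL^2\varphi_1.\end{aligned}$$
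Thus $\varphi_2\le4L(1+nL^2)\varphi_1$. Each set contributes $O(D'\log L)$ unit intervals in $\log\varphi$, which proves the lemma. ∎

## Appendix B. Proofs for Section 4

All advantages are at most $41$ in absolute value, so a step changes each logit by at most $1/2$. Since $wx=1/Z$, every action satisfies
$$\Delta w=-\xi\,\frac{h\alpha}Z\ \text{ for some }\xi\in[\tfrac34,\tfrac43],\qquad\Delta w\ge-\frac{h\alpha}Z.\tag{5}$$
The second relation follows from convexity of the exponential. In the first, $\xi=1+o(1)$ whenever $x=o(1)$. For each agent, the product of its $w$'s remains one.

### B.1 Proof of Lemma 6

By symmetry, identical actions keep equal logits. So do the two agents that hold the same position in $y$ and $y'$. Put
$$\delta_j=1/(12j^2),\qquad B_j=(dj)^5.$$
At any fixed post, passing from level $j$ to level $j+1$ raises $G$ by an amount in $[\delta_j,1/2]$.

We show by induction that stage $j$ begins with every clock agent having odds at least $B_j$ in favor of its bit of $y^j$. This holds for $j=1$ at time zero.

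**Equations of motion.** For a clock agent, let $p$ be the probability of disagreeing with $y^j$, and let $X=(1-p)/p$. Let $\Gamma$ be the expected change in $G$ when the agent switches from agreement to disagreement. Rescale time to $s=\nu(1+d^{-5})t$, with steps $h'\le h$. Then (1) gives $\Delta\log X=-h'p(1-p)\Gamma$, so
$$\Delta X=-\xi h'(1-p)^2\Gamma,\qquad\Delta(1/X)=\xi'h'p^2\Gamma,\qquad\xi,\xi'\in[\tfrac34,\tfrac43].\tag{6}$$

Call the two agents at the position where $y^j$ and $y^{j+1}$ differ the *movers*, and call the others *resting*. From now on, $p$ and $X$ refer to a mover, and $\zeta$ is the sum of the resting agents' disagreement probabilities. We claim that
$$\delta_jp-3\zeta\le\Gamma_{\rm mover}\le p+3\zeta,\qquad\Gamma_{\rm rest}\le-\delta_j(1-p^2)+3\zeta.\tag{7}$$

To see this, condition on agreement of all resting agents other than the one under consideration. A mover's switch then raises the level if its twin has switched, and otherwise leaves it unchanged. A resting agent's switch never raises $G$, and it loses at least $\delta_j$ unless both movers have switched. The conditioning fails with probability at most $\zeta$, and $0\le G\le2$. This proves (7).

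**Waiting.** Let $X_j\ge B_j$ be the movers' odds at the start of the stage. Let $t_j'$ be the first later time with $X\le1$, and let $U_j$ be the length of this wait in $s$-time.

During the wait, $p<1/2$. Inductively, $\zeta\le2d/B_j\le\delta_j/12$ and $\Gamma_{\rm rest}\le-\delta_j/2$. After $s$-time $U$, the resting odds are therefore at least $B_j+\delta_jU/4$. For $U\le X_j^3$ and large $d$, this gives
$$\sum h'\zeta\le96dj^2\log(1+U)\le X_j/16.$$
By (6) and (7),
$$-\frac2X-4\zeta\le\frac{\Delta X}{h'}\le-\frac{\delta_j}{11X}+4\zeta.$$
The terms in $\zeta$ contribute at most $X_j/4$ in total. Hence $X\le\frac54X_j$, and then $0<X\le\frac54X_j-\delta_jU/(14X_j)$. This ends the wait before $U$ reaches $X_j^3$. Conversely, reaching $X\le X_j/2$ requires $X_j/2\le4U/X_j+X_j/4$. Thus
$$X_j^2/16\le U_j\le18X_j^2/\delta_j.\tag{8}$$

**Crossing.** Let $t_{j+1}$ be the first time after $t_j'$ with $1/X\ge B_{j+1}$. At $t_j'$, the resting odds are at least $\delta_jX_j^2/64$. Since $B_{j+1}\le32B_j$, for large $d$ these odds exceed $B_{j+1}$ and give $3\zeta\le\delta_j/(2B_{j+1})$.

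Before $t_{j+1}$, we have $1-p^2\ge1/(2B_{j+1})$. By (7) and induction, the resting odds do not decrease, while $p\ge1/2$ and $\Gamma_{\rm mover}\ge\delta_j/4$. By (6), the crossing takes $s$-time at most $22B_{j+1}/\delta_j+1$. This completes the induction over stages and proves part 2.

**Growth.** Consecutive Gray-code moves use different positions, so the next movers were resting. Hence
$$X_{j+1}\ge\delta_jX_j^2/64\ge X_j^{3/2}.$$
Summing (8) and the crossing times over at most $2^d$ stages gives $t_{j+1}=e^{O(d)}X_j^2$. By (6), odds in either direction grow at rate at most three, so $X_{j+1}\le d^5+3t_{j+1}$. Therefore $X_{j+1}=e^{O(d)}t_{j+1}$. These relations, together with $t_{j+1}\ge U_j\ge X_j$, prove part 1.

**The guard's incentive.** At level $j$, the favored post has a bonus $1/(2j(2j+1))\in[2\delta_j,1/6]$, and the bonus at level $j+1$ is smaller. During the wait, if all resting agents agree, the level is $j$ with probability at least $3/4$ and is otherwise $j+1$. The favored post thus leads by at least $(1-\zeta)\delta_j-\zeta/6\ge\delta_j/2$. This proves part 3. ∎

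### B.2 Proof of Lemma 7

Subtract the spare actions' reward from all rewards of worker $i$. This leaves
$$g_a=\kappa\bar\beta+\ell,\qquad g_b=\bar\beta-\kappa,\qquad g_c=0,\qquad\ell=40\prod_{i'\ne i}(1-x_{i',a}).$$
Write $\bar g=x_ag_a+x_bg_b$. For large $d$, a trapped worker has $\kappa qx_c\ge3x_b$, and so
$$\alpha_a=(1-x_a)g_a-x_bg_b\ge(2\bar\beta+\kappa)x_b>0.\tag{9}$$
Each guard logit moves at rate at most $3/q^2$. Thus $\bar\beta\ge1/2$ for $t\le q$.

Let $t^0$ be the first time at which $x_a\ge1/2$, or $w_b\notin[1/2,10]$, or $t\ge q/3$. Before $t^0$, suppose inductively that $\theta_a\ge0$. The identity $q\theta_c=-\theta_a-\theta_b$ gives $e^{\theta_c}\le1+o(1)$. Then $x_a<1/2$ gives $e^{\theta_a}\le2q$, and the identity gives $e^{\theta_c}=1+o(1)$. The worker is therefore trapped, and (9) preserves $\theta_a\ge0$.

In this period, $Z=(1+o(1))q/(1-x_a)$, $x_b=O(1/q)$, and $-21\le\alpha_b\le1$. By (5),
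$$\Delta w_a=-\xi\frac hq\big[(1-x_a)^2g_a+o(1)\big],\qquad-(1+o(1))\frac hq\le\Delta w_b\le22\frac hq.$$
In particular, $w_b$ does not leave $[1/2,10]$ by time $t^0$.

Until some worker has $w_a\le q^{-1/2}$, all workers have $x_a=o(1)$, $\xi=1+o(1)$, and $40-o(1)\le g_a\le40+\kappa$. This initial period thus lasts between $(1-o(1))q/(40+\kappa)$ and $(1+o(1))q/40$. At its end, every worker has $w_a\le\kappa/40+o(1)$.

Afterwards $g_a\ge\kappa/2$, so $w_a$ falls at rate at least $\kappa/(11q)$ until $t^0$. Since $w_a>0$, we obtain $t^0\le(12/40+o(1))q<q/3$. The stopping condition met at $t^0$ must therefore be $x_a\ge1/2$. The last step preserves $e^{\theta_c}=1+o(1)$ and at most doubles $e^{\theta_a}$, which gives the remaining claims. ∎

### B.3 Proof of Lemma 8

Consider steps that start in $[t^0,t^\dagger)$. We have $\alpha_b\le\bar\beta$ and $\alpha_c=-\bar g\le\kappa x_b$. If $x_a\ge1/2$, then (9) gives
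$$\Delta\theta_a\ge h(\bar\beta+\kappa/2)x_b\ge\max\{\Delta\theta_b,\Delta\theta_c\}.\tag{10}$$
Thus $x_a\ge1/2$ persists.

Since $\alpha_c\le\alpha_a$, (5) gives $\Delta w_c\ge\frac43\Delta w_a$. Put $Y=w_c^q=e^{\theta_a}/w_b$. At $t^0$, we have $q/20\le Y\le8q$ and $w_a\le2/q$. Hence, throughout,
$$w_c\ge1+\frac{\log(q/20)}q-\frac3q\ge1.$$

**Decay of the lure.** Since $Y\ge1$ and $Z\le2e^{\theta_a}$, we have $x_b=1/(Zw_b)\ge e^{-2\theta_a}/2$. By (10), $\Delta(e^{2\theta_a})\ge h\kappa/2$. Also $w_b\ge1/4$, so
$$1-x_a\le(q+4)e^{-\theta_a}=O(q/\sqrt t)\qquad(q\le t<t^\dagger).$$
This holds for every worker. Using three of the factors of $\ell$, we get $\ell=O(\min\{1,q^3t^{-3/2}\})$, and therefore $\int_0^{t^\dagger}\ell=O(q^2)$.

**Growth of $Y$.** We have $\Delta\log Y=hqx_c\bar g$, which is at most $1/2$ in absolute value. Moreover, $x_cY\le1/w_b\le4$ and $\bar g\le\bar\beta+\ell$. Hence $\Delta Y\le6qh(\bar\beta+\ell)$, which proves $Y\le\bar Y(t)$.

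**Growth of $\Psi$.** The inequality $\bar g\ge\kappa\bar\beta/2-\kappa x_b$ gives $2m\bar g-\bar\beta\ge-2x_b$. By (5) and $x_b\le4/q$,
$$\Delta\Psi\ge\frac hZ\big(2m\bar g-\bar\beta+\kappa\big)\ge\frac{h\kappa}{2Z}.$$
Finally, $Z\le2w_bY\le2\Psi Y$, so $\Delta(\Psi^2)\ge h\kappa/(2Y)$. Summing proves the claim, since $\bar Y$ is nondecreasing. ∎

### B.4 Proof of Lemma 9

The guard's post logits follow the $m$-action softmax update with step $h/q^2$. In this proof, $w$, $Z$ and the probabilities $\beta_i$ refer to that update. We have $\prod_iw_i=1$ and $Z\ge1$. Rewards differ by at most three, so $\max_iw_i\le1+4t$.

Up to a common constant, the reward of post $i$ is
$$(1-x_{i,b})+\kappa(1-x_{i,a})+\nu\,\mathbb EG(y,y',i).$$
By Lemma 8, the first two terms sum to $1+O(qe^{-d^2/2})$ on $[t_{j_0},t^\dagger)$.

Consider any stage $j\ge j_0$ with $t_{j+1}\le t^\dagger$, and write $*$ for its favored post. By Lemma 6, on $[t_j,t_j')$ this post leads by at least $\lambda=\nu/(48M^2)\ge e^{-O(d)}$. Hence
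$$\lambda(1-\beta_*)\le\alpha_*\le3(1-\beta_*),\qquad\alpha_i\le\alpha_*-\lambda\quad(i\ne*).$$
Call the guard *settled* if $1-\beta_*\le\lambda/6$. Then $\alpha_i\le-\lambda/2$ for all $i\ne*$, so it remains settled until $t_j'$.

Let $W_j=\max_iw_i(t_j)\ge1$, and let $S$ be the sum of $h/(q^2Z)$ since $t_j$. By (5), $\max_iw_i\le W_j+4S$.

**Before settling.** Here $w_*$ falls by at least $\lambda^2/8$ per unit of $S$, so $S\le8W_j/\lambda^2$. Since $Z\le m(\max_iw_i)^{m-1}$, this period lasts at most $e^{O(d)}W_j^m$.

**After settling.** When $S$ has grown by a further $S'$, every $i\ne*$ has $w_i\ge\lambda S'/3$. Thus $Z\ge1/w_*\ge(\lambda S'/3)^{m-1}$. The steps of $S'$ are at most one, and $t_{j+1}\ge\sum Z\,\Delta S'$. It follows that $S'\le e^{O(d)}t_{j+1}^{1/m}$.

In this period we also have $\Delta\theta_*\ge h\lambda(1-\beta_*)/(2q^2)$ and $|\theta_*|\le m\log(1+4t)$. So the period contributes at most $e^{O(d)}\log t_{j+1}$ to $\int(1-\beta_*)$.

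**Combining stages.** The interval $[t_j',t_{j+1})$ has length at most $e^{O(d)}$. Therefore
$$W_{j+1}\le e^{O(d)}\big(W_j+t_{j+1}^{1/m}\big).$$
The exponents $\varrho_j=\log W_j/\log t_j$ satisfy $\varrho_j\le1+o(1)$ and $\varrho_{j+1}\le\max\{\varrho_j/2,1/m\}+o(1)$. For $j\ge j_0+m$, iterating over the preceding $m$ stages gives $W_j^m\le t_j^{1+o(1)}$. Hence
$$\int_0^{t_{j+1}}(1-\beta_*)\le t_j+e^{O(d)}\big(W_j^m+\log t_{j+1}\big)\le t_j^{1+o(1)}.\qquad∎$$

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 1

Centering $\theta_0$ changes no gap and does not increase its norm, so assume that all iterates are centered. Suppose that $\operatorname{gap}(\theta_k)>\epsilon$ for all $k<K$, where $0<\epsilon\le1$. It suffices to prove
$$\tau_K\le\big(2e^{\|\theta_0\|}/\epsilon\big)^{E_n}.\tag{11}$$

Choose a box containing $\theta_0,\dots,\theta_K$, and take $D$ and $\Sigma$ from Lemma 4. Set
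$$\sigma=\frac1{16nD},\qquad L=\frac{16}{\sigma^2},\qquad r_*=\|\theta_0\|+L^2\log\frac2\epsilon.$$
Let $H=n^{O(n^5)}$ be the bound of Lemma 5 for this $L$. Write $J_k=J(\theta_k)$, $r_k=\|\theta_k\|$, $\Delta_k=\theta_{k+1}-\theta_k$, and $R_k=\max\{r_*,r_0,\dots,r_k\}$. We will bound $R_K$.

**Step 1: moving outward gains utility.** Every probability at $\theta_k$ is at least $e^{-2r_k}/n$, so
$$\|\nabla J(\theta_k)\|\ge\epsilon e^{-2r_k}/n\qquad(k<K).\tag{12}$$
Suppose that $k<l\le K$, $\varrho\ge\max\{r_k,r_*\}$, and $r_l\ge\varrho+1$. The steps from $k$ until the norm first reaches $\varrho+1$ have total length at least one. By (2) and (12),
$$J_l-J_k\ge\tfrac34\epsilon e^{-2\varrho-2}/n\ge e^{-3\varrho}.\tag{13}$$

Assign to each $k$ the point $c\in\Sigma$ nearest to $J_k$, breaking ties downward, and record whether $J_k<c$. Since $J_k$ increases, this divides $\{0,\dots,K\}$ into at most $2D$ intervals, which we call *phases*. Fix a phase $\{k_0,\dots,k_1\}$, and put $\rho=R_{k_0}$. We claim that
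$$R_{k_1}\le e^{O(HL^2)}\rho.\tag{14}$$
We may assume that $R_{k_1}\ge\rho+1$. For steps within the phase with $J_k\ne c$, put $\omega_k=(J_{k+1}-J_k)/|J_k-c|$. Lemma 4 and (2) give
$$\|\Delta_k\|\le\min\{1,\tfrac43D\omega_k\}.\tag{15}$$

**Step 2: phases with $J_k\ge c$.** Let $l$ be the first index of the phase with $r_l\ge\rho+1$. Then $R_l\le\rho+2$, and (13) gives $J_l-c\ge e^{-3\rho}$. For $l\le k<k_1$, (15) implies
$$\|\Delta_k\|\le2D\log(1+\omega_k)=2D\log\frac{J_{k+1}-c}{J_k-c}.$$
These terms sum to at most $6D\rho$, which proves (14).

**Step 3: phases with $J_k<c$.** Put $\varphi_k=-\log(c-J_k)\ge0$. Then $\omega_k\le\min\{1,\varphi_{k+1}-\varphi_k\}$, so (15) gives
$$R_k\le\rho+2D\varphi_k.\tag{16}$$
Let $l$ be the last index of the phase with $R_l\le R_{k_1}-1$, so that $R_{k_1}\le R_l+2$. For each $k_0\le k\le l$, some later iterate of the phase has norm at least $R_k+1$ and utility below $c$. Hence (13) gives $\varphi_k\le3\max\{r_k,r_*\}$.

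Call such an index $k$ *late* if $\varphi_k>3\rho$. If no index is late, (16) proves (14). Otherwise the late indices form an interval ending at $l$, on which
$$r_k\ge r_*,\qquad\tfrac13\le r_k/\varphi_k\le3D.\tag{17}$$

We show that every late $k<l$ for which $\theta_k$ is not exceptional satisfies
$$r_{k+1}-r_k\le\Big(1-\frac1L\Big)\frac{r_k}{\varphi_k}\,\omega_k.\tag{18}$$
Let $P=\|\nabla\varphi(\theta_k)\|$. If $P>L$, then (2) gives $\|\Delta_k\|\le4\omega_k/(3L)\le\omega_k/6$, and (18) follows from (17).

If $P\le L$, then
$$\|\nabla J(\theta_k)\|\le Le^{-r_k/(3D)}\le e^{-r_k/(4D)}=e^{-4n\sigma r_k}.$$
Since $r_k\ge r_*$, Lemma 3 and (3) apply, and give $r_{k+1}-r_k\le(1-2/L)\omega_k/P$. The point $\theta_k$ meets the first three conditions for being exceptional, so it fails the fourth. Thus $Pr_k\ge(1-1/L)\varphi_k$, and (18) follows.

Because $\varphi_k\ge2L$ and $\omega_k\le\min\{1,\varphi_{k+1}-\varphi_k\}$, we have
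$$\frac{\omega_k}{\varphi_k}\le\Big(1+\frac1{2L}\Big)\log\frac{\varphi_{k+1}}{\varphi_k}.$$
Hence (18) implies
$$\log\frac{r_{k+1}}{\varphi_{k+1}}-\log\frac{r_k}{\varphi_k}\le-\frac1{2L}\log\frac{\varphi_{k+1}}{\varphi_k}.$$
By (17), a run of steps from non-exceptional late indices therefore raises $\log\varphi$ by at most $2L\log(9D)$. Any single step between late indices raises it by at most $\log(18D)$, since $\varphi_{k+1}\le3r_{k+1}\le6r_k$. The sum of these two bounds is at most $L^2$.

It follows that every value of $\log\varphi$ between the first late index and $l$ lies at most $L^2$ above either the first late value or an exceptional value. By Lemma 5, this range has length at most $(H+1)(L^2+1)$.

The index $k_0$ is not late. Applying (16) just before the first late index, and then (17), shows that $\varphi\le24D\rho$ at the first late index. Thus
$$\varphi_l\le24D\rho\,e^{(H+1)(L^2+1)}.$$
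Together with (16), this proves (14).

**Step 4: conclusion.** A step between phases adds at most one to $R$. Applying (14) to all phases gives $R_K\le e^{O(DHL^2)}r_*$. By (2) and (12),
$$1\ge J_K-J_0\ge\tfrac34\,\tau_K\,\epsilon^2e^{-4R_K}/n^2.$$
Hence $\tau_K\le e^{6R_K}$, which gives (11) with $E_n=\exp(n^{O(n^5)})$. ∎

### C.2 Proof of Corollary 1

Apply Lemma 1 at the iterate supplied by Theorem 1. By (2), the utility does not decrease afterwards. ∎

### C.3 Proof of Corollary 2

Use one block for each agent–state pair, and put $J=(1-\gamma)^2\Phi$. By the potential property, gradient play is (1) with step size $\eta$. We check that $J$ is admissible.

Multiply the Bellman equation of $\phi$ at each state $s$ by $\prod_iZ_{i,s}$. Cramer's rule then expresses $\Phi$ as a ratio of polynomials of degree at most $N|\mathcal S|\le n$, with positive denominator. This is (A1).

Let $\mu_\theta$ be the normalized discounted visitation. Let $\bar A_i$ be the advantage function for the reward $\phi$, averaged over the other agents' actions. The policy gradient theorem gives (A2) with
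$$\alpha_{i,s,a}=(1-\gamma)\,\mu_\theta(s)\,\bar A_i(s,a).$$

Along a direction $v$, let $S$ and $-U$ be the first and second derivatives of the log-likelihood of the trajectory through round $t$. Then $0\le U\le(t+1)V_\theta(v)$ and $\mathbb ES^2=\mathbb EU$. The second derivative of $\mathbb E\phi(s_t,a_t)$ equals $\mathbb E[\phi(s_t,a_t)(S^2-U)]$, which is at most $(t+1)V_\theta(v)$ in absolute value. Summing with weights $(1-\gamma)^2\gamma^t$ gives (A3).

Finally, the performance difference identity bounds any unilateral gain by
$$\frac{\max_{i,s,a}\bar A_i(s,a)}{1-\gamma}\le\frac{\operatorname{gap}(\theta)}{\mu(1-\gamma)^2}.$$
Theorem 1 completes the proof. ∎

### C.4 Proof of Theorem 2

Use the construction of Section 4 with $m=\max\{57,\lceil45/\epsilon\rceil\}$ and $d=\lfloor(N-m-1)/2\rfloor$. If necessary, add an agent whose only action covers nothing. The size bounds follow from the construction.

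Suppose that $t^\dagger\le t_M$, and let $i$ be a worker that is not trapped at $t^\dagger$. Lemma 7 gives $t^\dagger>t^0$. By Lemma 8, at time $t^\dagger$,
$$1\le w_c\le\big(Cq^3(1+t^\dagger)\big)^{1/q}.\tag{19}$$

If $t^\dagger\le t_{j_0+2m}$, then $\log(1+t^\dagger)=O(d^2)=o(q)$, so $w_c=1+o(1)$. Since $\Psi(t^\dagger)\ge\Psi(t^0)\ge\frac12+(2m-1)$, we get $w_b\ge\frac12-o(1)$. The worker is trapped, a contradiction.

Otherwise $t_l<t^\dagger\le t_{l+1}$ for some $l\ge j_0+2m$. Choose $j\equiv i \pmod m$ with $l-m\le j<l$. Lemmas 8 and 9 give
$$\Psi(t^\dagger)\ge\Psi(t_{j+1})\ge t_j^{1/2-o(1)}.$$
Since $\log t^\dagger\le3^{m+1}\log t_j$, (19) gives $w_c=t_j^{o(1)}$. Therefore $w_b=\Psi-(2m-1)w_c\ge w_c$, which is again a contradiction.

All workers are thus trapped through time $t_M$, so $x_{i,b}\le4/q$. Prize $i$ is covered with probability at most $\beta_i+x_{i,b}$, and all other tasks have total weight at most $43$. Consequently,
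$$J\le\frac{44+4m/q}{m+43}\le\epsilon.$$
Choosing every good action gives $\mathrm{OPT}\ge m/(m+43)\ge1-\epsilon$.

Finally, Lemma 6 gives
$$\log\log\log t_M\ge d\log2-O(1)\ge N/3$$
for large $N$. Since $t\le\tau$, the theorem follows. ∎

### C.5 Proof of Corollary 3

Take $E_n$ nondecreasing in $n$. Corollary 1 gives $T^*(n)\le\lceil(n/\epsilon)^{E_n}\rceil$, which is the upper bound.

For the lower bound, choose $\epsilon'>0$ with $\epsilon'<(1-\epsilon')/2-\epsilon$. Apply Theorem 2 with accuracy $\epsilon'$ and $N=\Theta_\epsilon(n^{1/6})$ agents. ∎
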